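# Limits of rule validation and tuple checking for crowdsourced data labeling

Claude

*Autonomous unpublished manuscript*

**Abstract** The CrowdGame framework of Yang et al. selects labeling rules by asking a crowd to validate rules and to check tuples. We study how close any such method can come to the optimal loss in the worst case. All rules assign the same label, a wrong label costs $\rho>1$ times as much as a missing one, and a fraction $\beta$ of the tuples can be checked without noise. If the reported error count of a rule may be off by one, the best expected approximation ratio is $(1-\beta)\rho$, up to an additive 1. With exact counts and one round of checks, it is still at least $(1-2\beta)\rho$. A second round changes the answer. Let $1/\rho\le\beta\le1/4$ and $d=\ln\rho/\ln(1/\beta)$. With exact counts and unrestricted computation, two rounds achieve ratio $O(d/\beta)$, whatever the numbers of tuples and rules. Our main lower bound shows that, if also $\beta\le1/\ln\rho$, every algorithm has ratio $\Omega(d/(\beta\ln 2d))$, however many rounds it uses. For larger budgets our bounds leave a wider gap.

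**Keywords** Crowdsourcing · Labeling rules · Lower bounds · Adaptivity

## 1 Introduction

A labeling rule labels many tuples at once, but some of its labels may be wrong. Yang et al. [17] formulate rule generation as the choice of a rule set that minimizes a weighted sum of uncovered and mislabeled tuples. Their system, CrowdGame, alternates between two kinds of crowd task. *Rule validation* judges a rule as a whole, and *tuple checking* reveals one true label. The system performs well in experiments. Its approximation guarantee, however, concerns the choice of a single batch of rules under the current accuracy estimates. It does not bound the true loss of the final rule set.

This paper asks what guarantee on the true loss is possible at all. We give the algorithm the strongest form of validation, namely the exact accuracy of every rule at no cost, and we charge only for tuple checks. The problem remains hard because accuracies do not tell us whether different rules make the same errors.

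**Example 1** Take tuples $e_0,\dots,e_n$ and rules $r_i=\{e_0,e_i\}$ for $1\le i\le n$. An uncovered tuple costs 1, a mislabeled tuple costs $\rho$, and $n$ is much larger than $\rho$. Suppose that every rule makes exactly one error. If they all err on $e_0$, accepting them all is optimal and costs $\rho$. If each $r_i$ errs on $e_i$, accepting them all costs $n\rho$, whereas rejecting them costs $n+1$. Validation cannot separate the two cases, but a single check can.

There are two challenges in extending this observation to arbitrary rules. First, the number of rule sets may be exponential in the number of tuples, so a sample of checks is easily overfitted. We overcome this by describing a rule set through its errors, which exact accuracies make possible. Second, a hard instance must hide its mislabeled tuples while every rule reports an exact count. The same few errors that describe the optimum are also tuples that an adaptive algorithm can search for. We therefore spread the description over a committee of tuples, each of which reveals little about it.

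Our contributions are as follows. The model and the parameters $\rho$, $\beta$ and $d$ are defined in Sect. 2.

(1) We determine the optimal ratio up to an additive 1 when validation is slightly inexact. We also show that exact validation with one round of checks has ratio at least $(1-2\beta)\rho$ (Sect. 3).

(2) For exact validation and $1/\rho\le\beta\le1/4$, we give a two-round algorithm with ratio $66d/\beta$. It may take exponential time (Sect. 4).

(3) We prove that, when in addition $\beta\le1/\ln\rho$, no algorithm improves this ratio by more than a factor $O(\ln 2d)$. The factor is constant if $\beta$ is a fixed negative power of $\rho$, and it is always $O(\ln\ln\rho)$ (Sect. 5).

## 2 Problem formulation

### 2.1 Rule generation

Let $\mathcal E$ be a set of $m$ tuples. As in the main setting of [17], all candidate rules assign the same label, so we identify a rule with the set of tuples it covers. A tuple is *bad* if its true label differs from that label, and *good* otherwise. The set $B$ of bad tuples is hidden. For a rule set $\mathcal R$, let $U(\mathcal R)$ be the set of tuples that it leaves uncovered.

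**Definition 1** (Loss) For $\rho>1$, the loss of $\mathcal R$ is
$$\phi(\mathcal R)=|U(\mathcal R)|+\rho\,|B\setminus U(\mathcal R)|.$$
Its minimum over all sets of candidate rules is denoted by $\mathrm{OPT}$.

This is the loss in [17, Eq. (1)], evaluated at the true labels and divided by the weight $\gamma$, with $\rho=(1-\gamma)/\gamma$.

### 2.2 Crowd model

Let $\mathrm{err}(r)=|r\cap B|$. Knowing $\mathrm{err}(r)$ is the same as knowing the accuracy of $r$.

**Definition 2** (Reports) Validation supplies a report for every rule. An *exact* report equals $\mathrm{err}(r)$. For $\eta>0$, an *$\eta$-close* report is any integer between $\mathrm{err}(r)$ and $\min\{\mathrm{err}(r)+1,(1+\eta)\mathrm{err}(r)\}$.

**Definition 3** (Ratio) An algorithm with budget $\beta$ receives the tuples, the rules and the reports. It checks at most $\lceil\beta m\rceil$ tuples, learns whether each is bad, and returns a rule set. A *round* is a batch of checks chosen before any of its answers is seen. The algorithm has ratio $\alpha$ if its expected loss is at most $\alpha\cdot\mathrm{OPT}$ for every instance and all admissible reports.

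Algorithms may be randomized, and their running time is unrestricted. We write $\alpha_{\rm close}$ for the infimum of the ratios achievable with $\eta$-close reports. With exact reports, we write $\alpha_1$, $\alpha_2$ and $\alpha_\infty$ for one, two and arbitrarily many rounds. For $0<\beta<1$, put
$$\Lambda=\ln(1/\beta),\qquad d=(\ln\rho)/\Lambda .$$

Accepting every rule has ratio $\rho$. Indeed, a tuple that no rule covers costs 1 in every solution, and a bad tuple costs at least 1 in every solution. Table 1 shows how far the crowd can improve on this baseline. All proofs are in Appendix A.

**Table 1** Optimal ratios for $0<\beta\le1/4$

| Reports | Rounds | Budget | Lower bound | Upper bound |
|---|---|---|---|---|
| $\eta$-close | any | any | $\beta+(1-\beta)\rho$ | $1+(1-\beta)\rho$ |
| Exact | 1 | any | $(1-2\beta)\rho$ | $\rho$ |
| Exact | $\ge2$ | $\beta\le1/\rho$ | $\rho/16$ | $\rho$ |
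| Exact | $\ge2$ | $1/\rho\le\beta\le1/\ln\rho$ | $\Omega\big(d/(\beta\ln2d)\big)$ | $66d/\beta$ |
| Exact | $\ge2$ | $\beta>1/\ln\rho$ | $\Omega\big(1/(\beta\Lambda)^2\big)$ | $66d/\beta$ |

## 3 Inexact validation and one-round checking

We begin with two settings in which a small budget barely improves on the baseline.

**Theorem 1** *For all $\rho>1$, $0\le\beta\le1$ and $\eta>0$,*
$$\beta+(1-\beta)\rho\ \le\ \alpha_{\rm close}\ \le\ 1+(1-\beta)\rho .$$
*The lower bound also holds if the algorithm is told which rules have accuracy at least a fixed threshold. The upper bound needs one round of uniform sampling and no reports.*

The entity matching experiments of [17] use $\rho=999$ and rule generation budgets below 7% of the tuples. At these values, no method that relies only on truthful yes/no validation and tuple checks can guarantee a ratio below 929. This is a worst-case statement, and it does not conflict with good results on particular datasets.

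Exact reports do not remove the obstacle if all tuples are checked in one batch.

**Theorem 2** *For all $\rho>1$ and $0\le\beta\le1/2$, we have $\alpha_1\ge(1-2\beta)\rho$. In particular, with exact reports and no checks, accepting every rule has the optimal ratio.*

## 4 A two-round algorithm

In this section reports are exact and $0<\beta\le1/4$. Fix a number $z$ such that
$$z\ge1/\beta\qquad\text{and}\qquad z^{\beta z}\ge\rho. \tag{1}$$
If $\beta\ge1/\rho$, then $z=d/\beta$ satisfies (1).

### 4.1 Error hypotheses

We treat each set $M\subseteq\mathcal E$ as a guess for the tuples that the optimum mislabels. Define
$$\mathcal R_M=\{r:|r\cap M|=\mathrm{err}(r)\},\qquad F_M=U(\mathcal R_M)\cup M,\qquad c(M)=|U(\mathcal R_M)|+\rho|M|.$$
The guess accepts the rules whose errors it accounts for. It predicts that all bad tuples lie in $F_M$, and it claims loss $c(M)$. All three objects can be computed without checks.

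**Lemma 1** *The following hold.*

*(i) For every $M$, we have $|F_M|\le c(M)$ and $\phi(\mathcal R_M)\le c(M)+\rho|B\setminus F_M|$.*

*(ii) Some $M^*$ satisfies $B\subseteq F_{M^*}$ and $c(M^*)\le\mathrm{OPT}$.*

*(iii) If $\rho\le L\le m/z$, the number $N_L$ of sets $M$ with $c(M)\le L$ satisfies $\ln N_L\le3\beta z(L/\rho)\ln(m/L)$.*

A union bound based on (iii) would lose a factor that depends on $m$. We remove that factor by using the first round to decide where the second should sample.

### 4.2 Task selection

For a set $P$ of known bad tuples, let $c^*(P)=\min\{c(M):P\subseteq F_M\}$. By Lemma 1, $c^*(P)\le\mathrm{OPT}$. When $\rho\le c^*(P)\le m/z$, we define three further objects.

- The *level* $L(P)$ is the least number of the form $m/(z2^j)$, with integer $j\ge0$, that is at least $c^*(P)$.
- The *surviving guesses* are $V(P)=\{M:c(M)\le L(P),\ P\subseteq F_M\}$.
- The *suspect set* $Q(P)$ consists of the tuples that lie in $F_M$ for at least a fraction $\sqrt{L(P)/m}$ of the guesses in $V(P)$.

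The definition of the level, together with double counting and Lemma 1(i), gives
$$c^*(P)\le L(P)<2c^*(P),\qquad |Q(P)|\le\sqrt{mL(P)}. \tag{2}$$

**Algorithm 1** TwoRoundSelect

1. If $c(\emptyset)<\rho$, return $\mathcal R_\emptyset$.
2. Let $q=\lceil\beta m/2\rceil$, and draw $\tau$ uniformly from $\{0,\dots,q-1\}$. Check $\tau$ independent uniform tuples. Let $P$ be the bad ones.
3. If $c^*(P)>m/z$, return the empty rule set.
4. Check $q$ independent uniform tuples of $Q(P)$, or none if $Q(P)$ is empty. Let $P'$ be all bad tuples found in the two rounds.
5. Choose $\hat M$ to minimize $c(M)$ subject to $P'\subseteq F_M$. Return $\mathcal R_{\hat M}$ if $c(\hat M)\le m/z$, and the empty rule set otherwise.

The algorithm makes at most $2q-1\le\lceil\beta m\rceil$ checks.

**Theorem 3** *Let reports be exact, let $0<\beta\le1/4$, and let $z$ satisfy (1). Then Algorithm 1 has ratio $66z$. In particular, $\alpha_2\le66d/\beta$ for $1/\rho\le\beta\le1/4$.*

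For fixed $\beta$ and growing $\rho$, condition (1) allows $z=O(\ln\rho/\ln\ln\rho)$. The second round then improves the ratio of Theorem 2 exponentially.

## 5 Lower bounds for adaptive checking

### 5.1 Hiding one group of errors

A group of about $1/\beta$ bad tuples can escape the checks altogether. This gives a first bound.

**Lemma 2** *For $\rho>1$ and $0<\beta\le1/4$, we have $\alpha_\infty\ge\min\{\rho,1/\beta\}/16$.*

Repeating that construction does not raise the ratio, since each copy adds an error to the optimum. To go further, each error of the optimum must serve many independently hidden groups.

### 5.2 Hiding errors with a committee

We encode the positions of the groups in a secret bit string. The optimum errs only on a committee of $a$ tuples. Each member has a bit string of its own, and each secret bit is the committee's majority bit, by a margin of exactly one. The margin makes every rule's error count independent of the secret. It also makes each member only weakly correlated with the secret, so learning the secret does little to locate the committee. Finally, we add enough random tuples that the rule structure does not single out the true secret or committee.

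The next lemma achieves $D$ hidden groups per committee member.

**Lemma 3** *There is an absolute constant $\beta_0>0$ with the following property. Let $0<\beta\le\beta_0$, and let $D\ge1$ be an integer with*
$$36D\ln(2D)\le d\qquad\text{and}\qquad D\le\frac1{12000\,\beta\Lambda^2}.$$
*Then $\alpha_\infty\ge D/(4096\beta)$.*

Combining the two lemmas gives our main lower bound.

**Theorem 4** *There is an absolute constant $c_0>0$ such that, for $1/\rho\le\beta\le1/4$,*
$$\alpha_\infty\ \ge\ \frac{c_0}{\beta}\min\Big\{\frac d{\ln2d},\ \frac1{\beta\Lambda^2}\Big\}.$$
*In particular, if also $\beta\le1/\ln\rho$, then*
$$\frac{c_0\,d}{2\beta\ln2d}\ \le\ \alpha_\infty\ \le\ \alpha_2\ \le\ \frac{66\,d}{\beta}.$$
*If instead $\beta>1/\ln\rho$, then $\alpha_\infty\ge c_0/(2\beta^2\Lambda^2)$.*

Thus no algorithm has ratio $O(1/\beta)$ uniformly in $\rho$. When wrong labels are expensive enough, the ratio is at least nearly quadratic in $1/\beta$.

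## 6 Related work

**Rule selection** The loss and the two task types are due to Yang et al. [17]. When all labels are known, minimizing the loss is a weighted form of positive-negative partial set cover [13]. Kolaitis et al. [11] study the computational complexity of closely related rule selection problems. Interactive weak supervision [4] also asks people to judge labeling heuristics. Our bounds concern the information that such tasks supply, and they need no complexity assumption.

**Learning from known accuracies** Balsubramani and Freund [2] find the minimax prediction on an unlabeled set from bounds on the error rates of classifiers. Arachie and Huang [1] use error rates as constraints on the labels. These are the closest uses of our reports that we know. We add adaptive checks, require a rule set as output, and compare its loss with the optimum for the true labels.

**Active learning** Tao [16] gives nearly tight bounds on the probes needed for relative approximation with monotone classifiers. Soltani Moakhar et al. [15] give a multiplicative guarantee for general classes in terms of the VC dimension and the disagreement coefficient. For unions of arbitrary rules, both parameters can be of order $m$. Theorem 3 depends on neither. The lower bound in Theorem 1 adapts the familiar singleton obstruction of active learning [5,6].

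**Proof techniques** The suspect set uses the halving method [12] with an asymmetric vote, as in apple tasting [7]. Stopping at a random time is a standard online-to-batch conversion [8], and the second round uses Occam's razor [3]. The lower bounds use Yao's principle [18]. Lemma 3 hides a planted solution of a sum constraint among many accidental ones, an idea familiar from dense subset sum [9]. Its analysis uses the second moment of the likelihood ratio, as is usual for planted random structures [10,14].

## 7 Conclusion and future work

We have bounded the worst-case value of rule validation and tuple checking. With a small budget, inexact validation or a single round leaves the ratio close to that of accepting every rule. Exact validation with two rounds can do much better. For $1/\rho\le\beta\le\min\{1/4,1/\ln\rho\}$, it is optimal up to a factor $O(\ln2d)$.

We have not removed that last factor. We also do not know whether $\alpha_\infty$ stays bounded when $\beta\le1/4$ is fixed and $\rho\to\infty$. Our results place it between a constant and $O(\ln\rho/\ln\ln\rho)$.

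## A Proofs

We write $[n]=\{1,\dots,n\}$. Each lower bound uses a random instance. An algorithm with ratio $\alpha$ satisfies $\mathbb E\phi\le\alpha\,\mathbb E\,\mathrm{OPT}$, so it suffices to bound $\mathbb E\phi$ from below for deterministic algorithms. We sometimes run an algorithm on altered answers. If those answers are consistent with no instance, we let it stop and return the empty rule set. Every run therefore respects the budget.

### A.1 Proof of Theorem 1

**Upper bound.** Check a uniform set $S$ of $\lceil\beta m\rceil$ tuples. Let $\phi_S$ be the loss with $B\cap S$ in place of $B$, and return a minimizer $\hat{\mathcal R}$ of $\phi_S$. For an optimal $\mathcal R^*$,
$$\phi(\hat{\mathcal R})\le\phi_S(\hat{\mathcal R})+\rho|B\setminus S|\le\phi_S(\mathcal R^*)+\rho|B\setminus S|=\mathrm{OPT}+\rho\,|(B\setminus S)\cap U(\mathcal R^*)|.$$
The last term has expectation at most $(1-\beta)\rho\,\mathrm{OPT}$.

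**Lower bound.** Fix a set $C$ of $K\ge1/\eta$ bad tuples and $K'$ good tuples. Add tuples $e_1,\dots,e_n$, each independently bad with probability $1/\rho$. The rules are $C\cup\{e_i\}$. Each has $K$ or $K+1$ errors, so $K+1$ is an $\eta$-close report for all of them. For large $K'$, all rules pass a given accuracy threshold below 1, and all fail the threshold 1. Validation thus reveals nothing.

Given all answers, an unchecked $e_i$ has expected cost 1, whether or not it is covered. A newly checked $e_i$ is bad with probability $1/\rho$, and then it costs at least 1. Hence
$$\mathbb E\phi\ge n-(1-1/\rho)\lceil\beta(n+K+K')\rceil .$$
Accepting the rules with good $e_i$ shows that $\mathbb E\,\mathrm{OPT}\le n/\rho+\rho K+K'$. As $n\to\infty$, the quotient of the two bounds tends to $\beta+(1-\beta)\rho$. ∎

### A.2 Proof of Theorem 2

Take integers $k,g\ge2$, and put $L=g^k$. The tuple set is the disjoint union of
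$$X=[k]\times[L]\times[g],\qquad Y_1=[L],\qquad Y_2=[g]^k\times[kg].$$
Thus $m=2kLg+L$. The rules are $Y_1$, $Y_2$ and the sets
$$r(i,j)=\{(i,x,j):x\in[L]\}\cup\{(y,t)\in Y_2:y_i\ne j\},$$
$$r'(i,x)=\{(i,x,j):j\in[g]\}\cup(Y_1\setminus\{x\}).$$
Draw $x^*\in Y_1$ and $(s,t^*)\in Y_2$ independently and uniformly. The bad tuples are these two and the $k$ tuples $(i,x^*,s_i)$. Every rule has exactly one error.

Consider the rules $Y_1$, $Y_2$, $r(i,j)$ for $j\ne s_i$, and $r'(i,x)$ for $x\ne x^*$. They leave exactly the tuples $(i,x^*,s_i)$ uncovered. Therefore $\mathrm{OPT}\le k+2\rho$.

The input is fixed, so a deterministic one-round algorithm checks a fixed set $S$. Fix $i$, and let $X_i$ be the part of $X$ with first coordinate $i$. Change all answers in $X_i\cup Y_2$ to "good", and let $J$ be the set of $j$ for which the resulting output leaves $(i,x^*,j)$ uncovered. Then $J$ is independent of $s_i$. The set $X_i$ contributes at least $\rho$ to the loss of this output unless $|J|<\rho$ and $s_i\in J$. That exception has probability at most $\rho/g$.

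The changed answers differ from the true ones with probability at most
$$\frac{|S\cap X_i|}{Lg}+\frac{|S\cap Y_2|}{kLg}.$$
Summed over $i$, this is at most $(\beta m+1)/(Lg)\le2\beta k+1$. Hence
$$\mathbb E\phi\ge\rho\,(k-k\rho/g-2\beta k-1).$$
Divide by $k+2\rho$ and let $k,g\to\infty$. ∎

### A.3 Proof of Lemma 1

Part (i) follows from $\rho>1$ and $B\setminus U(\mathcal R_M)\subseteq M\cup(B\setminus F_M)$.

For (ii), let $\mathcal R^*$ be optimal and put $M^*=B\setminus U(\mathcal R^*)$. Since $M^*\subseteq B$, a rule $r$ belongs to $\mathcal R_{M^*}$ exactly when $r\cap B\subseteq M^*$. Thus $\mathcal R^*\subseteq\mathcal R_{M^*}$, which gives $c(M^*)\le\mathrm{OPT}$. Also, $\mathcal R_{M^*}$ covers no tuple of $B\setminus M^*$, which gives $B\subseteq F_{M^*}$.

For (iii), note that $c(M)\le L$ implies $|M|\le L/\rho$. Put $t=m/L\ge z\ge4$. The estimate $\sum_{i\le x}\binom mi\le(em/x)^x$ gives
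$$\ln N_L\le(L/\rho)(1+\ln\rho+\ln t).$$
By (1), each of the three summands is at most $\beta z\ln t$. ∎

### A.4 Proof of Theorem 3

The set $\mathcal R_\emptyset$ consists of all error-free rules and has loss $c(\emptyset)$. If this is below $\rho$, then $\mathcal R_\emptyset$ is optimal. We may therefore assume that step 1 does not return, so $c(M)\ge\rho$ for every $M$.

If the test in step 3 or step 5 makes the algorithm return the empty rule set, its loss is $m<z\,\mathrm{OPT}$. Otherwise Lemma 1 bounds the loss by $\mathrm{OPT}+\rho|B\setminus F_{\hat M}|$.

Let $W_1=|B\setminus Q(P)|$ if step 4 is reached, and $W_1=0$ otherwise. Let $W_2=|(B\cap Q(P))\setminus F_{\hat M}|$ if step 5 is reached with $c(\hat M)\le m/z$, and $W_2=0$ otherwise. In every case,
$$\phi\le z\,\mathrm{OPT}+\rho(W_1+W_2). \tag{3}$$

**The first round.** Draw independent uniform tuples $e_1,\dots,e_q$, and let $P_t$ be the bad tuples among the first $t$. We may take $P=P_\tau$. Call a time $t\in\{0,\dots,q-1\}$ a *surprise* if $c^*(P_t)\le m/z$ and $e_{t+1}\in B\setminus Q(P_t)$. The expected number of surprises is $(q/m)\,\mathbb EW_1$.

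The level $L(P_t)$ is nondecreasing in $t$. While it equals $L$, the set $V(P_t)$ is nonempty and can only shrink. Each surprise at this level, except possibly the last, multiplies its size by less than $\sqrt{L/m}$. By Lemma 1(iii), the number of surprises at level $L$ is at most
$$1+\frac{2\ln N_L}{\ln(m/L)}\le1+\frac{6\beta zL}\rho\le\frac{7\beta zL}\rho .$$
By (2), every level that occurs is below $2\,\mathrm{OPT}$. Distinct levels differ by a factor of at least 2, so their sum is below $4\,\mathrm{OPT}$. Since $q/m\ge\beta/2$, we obtain
$$\mathbb EW_1\le56z\,\mathrm{OPT}/\rho. \tag{4}$$

**The second round.** Condition on a set $P$ for which step 4 is reached and $Q=Q(P)$ is nonempty. Put $A=\min\{\mathrm{OPT},m/z\}$ and $t=m/A\ge4$. Then $\rho\le c^*(P)\le A$, so (2) gives $|Q|\le m\sqrt{2/t}$.

If $W_2>x\ge0$, then some $M$ with $c(M)\le A$ has $|(B\cap Q)\setminus F_M|>x$, and all $q$ samples avoid that set. Thus $\Pr[W_2>x]\le\min\{1,N_Ae^{-qx/|Q|}\}$. Integrating and applying Lemma 1(iii) gives
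$$\mathbb E[W_2\mid P]\le\frac{|Q|}q(1+\ln N_A)\le\frac{2\sqrt2}{\beta\sqrt t}\cdot\frac{4\beta zA\ln t}\rho\le\frac{9z\,\mathrm{OPT}}\rho .$$
The last step uses $(\ln t)/\sqrt t\le2/e$. Together with (3) and (4), this gives $\mathbb E\phi\le66z\,\mathrm{OPT}$. ∎

### A.5 Proof of Lemma 2

Let $h=\lfloor\min\{\rho,1/(2\beta)\}\rfloor$ and $\mathcal E=[L]\times[h]$. The rules are
$$r(x,j,j')=\{(x,j)\}\cup\{(x',j'):x'\ne x\}.$$
The bad tuples form a uniformly random row $\{x^*\}\times[h]$. Every rule has exactly one error. The rules $r(x^*,1,j')$ with $j'\in[h]$ show that $\mathrm{OPT}\le\rho+h-1\le2\rho$.

Run the algorithm with every answer "good", and let $U$ be the uncovered set of its output. This run checks a tuple of row $x^*$ with probability at most $\beta h+1/L$. Otherwise it coincides with the true run. Its output has loss at least $\rho h$ unless $|U|<\rho h$ and $U$ meets row $x^*$, which has probability at most $\rho h/L$. Letting $L\to\infty$ gives
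$$\alpha_\infty\ge(1-\beta h)h/2\ge h/4\ge\min\{\rho,1/\beta\}/16 .\qquad∎$$

### A.6 Proof of Lemma 3

Throughout, $\beta$ is below a sufficiently small absolute constant.

**Parameters.** Choose the odd committee size $a$ as follows.

- *Case 1: $D\le\beta^{-1/4}$.* Let $a=24D+1$.
- *Case 2: $D>\beta^{-1/4}$.* Let $a$ be the least odd integer that is at least $3D\Lambda^2$. Then $a\le4D\Lambda^2\le1/(3000\beta)$, and $\Lambda^2\le D$.

In both cases, $a\le1/\beta$ and $a+1\le(2D)^5$. Let $h=\lfloor1/(512\beta)\rfloor$, and let $g=2^w$ be the least power of two that is at least $32Dh$. Put
$$T=\lceil16\rho/g\rceil,\quad k=Da,\quad n=kw,\quad N=DhgT,\quad \Gamma=(a+1)^{n/a}.$$
We have $g<64Dh\le\beta^{-2}\le\rho$. It follows that
$$w\le3\Lambda,\qquad gT\ge16\rho,\qquad DhT\le\rho. \tag{5}$$
Moreover, $\ln\Gamma\le15D\Lambda\ln2D$, and so
$$\ln(1250a^3\Gamma^2)\le4\Lambda+30D\Lambda\ln2D\le36D\Lambda\ln2D\le\ln\rho.$$
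Since $N\ge16\rho$, we get
$$N\ge2\cdot10^4\,a^3\Gamma^2. \tag{6}$$

**The instance.** The tuple set is the disjoint union of $X$ and $Y$. Here
$$X=[k]\times[h]\times\{0,1\}^w\times[T].$$
Fixing the first one, two or three coordinates of $X$ gives a *zone*, a *block* or a *cell*, respectively. The set $Y$ is a disjoint union of parts $Y_1,\dots,Y_a$ of size $N$. Thus $|X|=|Y|=aN$. Since $\beta m\ge1$, the budget $q=\lceil\beta m\rceil$ is at most $4\beta aN$.

Each $y\in Y$ has a *signature* $\sigma_y\in\{0,1\}^{[k]\times[w]}$. The rules are $Y$ itself and, for $i\in[k]$, $l\in[h]$, $j\in[w]$ and $v\in\{0,1\}$,
$$r(i,l,j,v)=\{(i,l,u,t)\in X:u_j=v\}\ \cup\ \{y\in Y:\sigma_y(i,j)\ne v\}.$$

A *secret* is a matrix $s\in\{0,1\}^{[k]\times[w]}$ with rows $s_i$. A *committee* contains one tuple from each part of $Y$. It *fits* if, in each of the $n$ coordinates, exactly $(a+1)/2$ of its signatures agree with $s$.

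The hard distribution $\mathbb P_1$ is defined as follows. Draw a secret $s$ and a committee $I$ independently and uniformly. Draw all signatures uniformly, conditioned on $I$ fitting. The bad tuples are the members of $I$ and one tuple in each cell $(i,l,s_i)$, at an independent uniform position in $[T]$.

If $v=s_{ij}$, the rule $r(i,l,j,v)$ has one error in $X$ and $(a-1)/2$ errors in $Y$. If $v\ne s_{ij}$, it has none in $X$ and $(a+1)/2$ in $Y$. The rule $Y$ has $a$ errors. All reports are therefore constants.

Accepting $Y$ and all rules with $v\ne s_{ij}$ leaves exactly the cells $(i,l,s_i)$ uncovered. By (5),
$$\mathrm{OPT}\le khT+\rho a\le2\rho a. \tag{7}$$

Any rule set covers a cell entirely or not at all. Call block $(i,l)$ *lost* if the output covers the cell $(i,l,s_i)$ or leaves at least $\rho/T$ cells of the block uncovered. Each lost block contributes at least $\rho$ to the loss.

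We compare the true run with the *blind run*, in which checks in $X$ are answered truthfully and all checks in $Y$ are answered "good". The blind run is a function of the signatures, the secret and the positions. It is therefore also defined under the distribution $\mathbb P_0$ in which all of these are independent and uniform.

**Step 1: under $\mathbb P_0$, the blind run loses most blocks.** Let $\theta=gT/16$, and fix a block $(i,l)$. For a run, let $G$ be the event that it makes more than $\theta$ checks in zone $i$ or loses block $(i,l)$.

Consider an auxiliary run that differs from the blind run by also answering "good" throughout zone $i$. Under $\mathbb P_0$, it is independent of $s_i$ and of the positions in zone $i$. So $G$ fails for this run with probability at most $\rho/(Tg)\le1/16$.

Each tuple of zone $i$ is bad with probability $1/(gT)$. Hence the first $\lfloor\theta\rfloor$ checks of the auxiliary run in that zone include a bad tuple with probability at most $1/16$. If they do not, the two runs agree until they stop or exceed $\theta$ checks in the zone. In that case $G$ holds for both runs or for neither. Thus $G$ holds for the blind run with probability at least $7/8$.

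At most $q/\theta\le64\beta hk\le k/8$ zones receive more than $\theta$ checks. Writing $Z$ for the fraction of blocks lost by the blind run, we obtain
$$\mathbb E_0Z\ge3/4. \tag{8}$$

**Step 2: the signatures hide the planting.** Let $\pi_t$ be the largest point probability of $\mathrm{Bin}(t,1/2)$. Under $\mathbb P_0$, given any secret, a fixed committee fits with probability $\pi_a^n$. For each committee $I'$, put $\chi_{I'}=\mathbf 1[I'\text{ fits}]/\pi_a^n$. Let $H$ be the average of $\chi_{I'}$ over all committees, and let $H_y$ be the average over those containing $y$.

Then $H$ is the density of the signatures, secret and positions under $\mathbb P_1$ with respect to $\mathbb P_0$. Likewise, $H_y$ is their density under $\mathbb P_1(\,\cdot\mid y\in I)$.

Suppose that $I'$ and $I''$ share $j$ members. Given $s$ and the signatures of $I'$, the committee $I''$ fits with probability at most $\pi_{a-j}^n$. The quotient $\pi_t/\pi_{t+1}$ equals $(t+2)/(t+1)$ for even $t$ and 1 for odd $t$. Therefore
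$$\frac{\pi_{a-j}}{\pi_a}\le\frac{a+1}{a+1-j}\le(a+1)^{j/a}.$$
The second inequality holds because the logarithm of the middle term is convex in $j$, with equality at $j=0$ and $j=a$. We conclude that $\mathbb E_0[\chi_{I'}\chi_{I''}]\le\Gamma^j$.

The overlap of two uniform committees is $\mathrm{Bin}(a,1/N)$. Using (6),
$$\mathbb E_0(H-1)^2\le(1+\Gamma/N)^a-1\le2a\Gamma/N\le10^{-4}.$$
Since $0\le Z\le1$, this and (8) imply
$$\mathbb E_1Z\ge0.74. \tag{9}$$

Next let $\lambda_y=\mathbb E_0[H_y\mid\sigma_y,s]$. In a fitting committee, a given member agrees with $s$ independently in each coordinate with probability $(a+1)/(2a)$. Hence $\lambda_y$ is a product of $n$ factors, equal to $1+1/a$ where $\sigma_y$ agrees with $s$ and to $1-1/a$ elsewhere. For $p\ge1$, it follows that
$$\mathbb E_0\lambda_y^p\le\cosh(p/a)^n\le\exp\!\big(np^2/(2a^2)\big). \tag{10}$$

If $I'$ and $I''$ share only $y$, then $\chi_{I'}$ and $\chi_{I''}$ are independent given $(\sigma_y,s)$. In that case $\mathbb E_0[\chi_{I'}\chi_{I''}]=\mathbb E_0\lambda_y^2$. Bounding the pairs that share $j\ge1$ further members, and using (6) again, gives
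$$\mathbb E_0(H_y-\lambda_y)^2=\mathbb E_0H_y^2-\mathbb E_0\lambda_y^2\le\sum_{j\ge1}\binom{a-1}j\frac{\Gamma^{j+1}}{N^j}\le\frac{2a\Gamma^2}N\le\frac{10^{-4}}{a^2}. \tag{11}$$

**Step 3: the committee is rarely checked.** Let $S$ be the set of tuples checked by the blind run. The true run equals the blind run unless $S$ meets $I$. Since $\mathbb P_1[y\in I]=1/N$ and $|Y|=aN$, inequality (11) gives
$$\mathbb P_1[S\cap I\ne\emptyset]\le\frac1N\sum_{y\in Y}\mathbb E_0[\mathbf 1_{y\in S}H_y]\le0.01+\frac1N\sum_{y\in Y}\mathbb E_0[\mathbf 1_{y\in S}\lambda_y].$$
Put $K=1/(400\beta a)$. We apply $\lambda_y\le K+K^{1-p}\lambda_y^p$, together with $|S|\le4\beta aN$ and (10). This yields
$$\mathbb P_1[S\cap I\ne\emptyset]\le0.02+aK^{1-p}\exp\!\big(np^2/(2a^2)\big).$$
By (5), $n/a^2=Dw/a\le3D\Lambda/a$. We bound the last term separately in the two cases.

- In Case 1, $n/a^2\le\Lambda/8$. With $p=2$, the term is at most $400a^2\beta^{3/4}\le250000\,\beta^{1/4}$.
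- In Case 2, $n/a^2\le1/\Lambda$ and $K\ge7.5>e^2$. With $p=\Lambda$, the term is at most $e^2a\beta^{3/2}\le\beta^{1/2}$.

Both bounds are below $0.01$ for small $\beta$. So the two runs differ with probability at most $0.03$.

By (9), the true run loses at least half of the $kh$ blocks in expectation. Its expected loss is therefore at least $\rho kh/2$. With (7), we obtain
$$\alpha_\infty\ge\frac{kh}{4a}=\frac{Dh}4\ge\frac D{4096\beta}.\qquad∎$$

### A.7 Proof of Theorem 4

Let $\mu=\min\{d/\ln2d,\ 1/(\beta\Lambda^2)\}$, and note that $d\ge1$.

If $\beta>\beta_0$, then $\mu/\beta$ is bounded by an absolute constant, and $\alpha_\infty\ge1$ suffices. If $\mu<12000$, the claim follows from Lemma 2, since $1/\beta\le\rho$. Otherwise put $D=\lfloor\mu/12000\rfloor\ge\mu/24000$. Then $1\le D\le d$, and $D$ satisfies both conditions of Lemma 3. This proves the first inequality.

For the remaining claims, put $f(t)=t/\ln2t$ and $x=1/(\beta\Lambda)$. The condition $\beta\le1/\ln\rho$ is equivalent to $d\le x$. Since $\Lambda\ge\ln4$, we have $x>2$ and $\Lambda/2\le\ln2x\le2\Lambda$. Hence
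$$\frac1{2\beta\Lambda^2}\le f(x)\le\frac2{\beta\Lambda^2}.$$
The function $f$ is at most $f(2)$ on $[1,2]$ and increases on $[2,\infty)$. If $d\le x$, then $f(d)\le2/(\beta\Lambda^2)$, so $\mu\ge f(d)/2$. If $d>x$, then $f(d)\ge f(x)$, so $\mu\ge1/(2\beta\Lambda^2)$. The upper bound is Theorem 3. ∎

## References

1. Arachie, C., Huang, B.: Constrained labeling for weakly supervised learning. arXiv:2009.07360 (2020)
2. Balsubramani, A., Freund, Y.: Optimally combining classifiers using unlabeled data. In: COLT (2015)
3. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Occam's razor. Inf. Process. Lett. **24**(6), 377–380 (1987)
4. Boecking, B., Neiswanger, W., Xing, E., Dubrawski, A.: Interactive weak supervision: learning useful heuristics for data labeling. arXiv:2012.06046 (2020)
5. Dasgupta, S.: Coarse sample complexity bounds for active learning. In: NIPS (2005)
6. Hanneke, S., Yang, L.: Minimax analysis of active learning. J. Mach. Learn. Res. **16**, 3487–3602 (2015)
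7. Helmbold, D.P., Littlestone, N., Long, P.M.: Apple tasting. Inf. Comput. **161**(2), 85–139 (2000)
8. Helmbold, D.P., Warmuth, M.K.: On weak learning. J. Comput. Syst. Sci. **50**(3), 551–573 (1995)
9. Impagliazzo, R., Naor, M.: Efficient cryptographic schemes provably as secure as subset sum. J. Cryptol. **9**(4), 199–216 (1996)
10. Janson, S.: Random regular graphs: asymptotic distributions and contiguity. Comb. Probab. Comput. **4**(4), 369–405 (1995)
11. Kolaitis, P.G., Popa, L., Qian, K.: Knowledge refinement via rule selection. In: AAAI (2019)
12. Littlestone, N.: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Mach. Learn. **2**(4), 285–318 (1988)
13. Miettinen, P.: On the positive-negative partial set cover problem. Inf. Process. Lett. **108**(4), 219–221 (2008)
14. Mossel, E., Neeman, J., Sly, A.: Reconstruction and estimation in the planted partition model. Probab. Theory Relat. Fields **162**, 431–461 (2015)
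15. Soltani Moakhar, A., Laoaron, T., Ghahremani, F., Banihashem, K., Hajiaghayi, M.: Active learning for decision trees with provable guarantees. arXiv:2601.20775 (2026)
16. Tao, Y.: Monotone classification with relative approximations. arXiv:2506.10775 (2025)
17. Yang, J., Fan, J., Wei, Z., Li, G., Liu, T., Du, X.: A game-based framework for crowdsourced data labeling. VLDB J. **29**, 1311–1336 (2020)
18. Yao, A.C.: Probabilistic computations: toward a unified measure of complexity. In: FOCS, pp. 222–227 (1977)
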